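\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\CT}{\mathit{CT}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Out}{\mathcal{O}}
\newcommand{\ret}{\mathrm{ret}}

\title{The Message Complexity of Implementing Mediators\\ with Asynchronous Cheap Talk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abraham, Dolev, Geffner, and Halpern showed that if $n>4(k+t)$, then $n$ players can replace the mediator of a $(k,t)$-robust equilibrium by asynchronous cheap talk, with a protocol that does not depend on the utilities. They use $O(nNc)$ messages, where $N$ counts the messages of the mediator game and $c$ is the size of the mediator's circuit. We show that, with the same threshold and no error, $O(n(k+t)^2)$ messages suffice in expectation, whatever $N$ and $c$ are. We assume a finite mediated profile: communication is bounded, the mediator's probabilities are rational, and nobody reacts to arbitrarily long silences. The bound is tight for all $n>4(k+t)$ among protocols that work for all utilities. Our messages are long, and we prove that with a fixed finite message space no bound independent of the mediator is possible for such protocols.
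\end{abstract}

\section{Introduction}

A mediator allows players to coordinate, and to act on one another's private information, without revealing that information. Cryptographers have asked when the players can do the mediator's work themselves by secure multiparty computation \cite{BGW,BCG}. Game theorists have asked when an equilibrium with a mediator survives if the mediator is replaced by \emph{cheap talk} among the players \cite{Forges}. The two questions meet in the notion of a \emph{$(k,t)$-robust} equilibrium \cite{ADGH06}, in which $t$ malicious players cannot harm the others, and $k$ rational players cannot profit by deviating, even with the help of the malicious ones.

In synchronous systems such equilibria can be implemented by cheap talk if $n>3k+3t$, and this is optimal \cite{ADGH06,ADH}. For asynchronous systems, the following is known.
\begin{itemize}
\item[R1.] Abraham, Dolev, Geffner, and Halpern \cite{ADGH} (ADGH below) implement a mediator exactly if $n>4k+4t$, with one protocol that works for all utilities. Their bound on the expected number of messages is $O(nNc)$, where at most $N$ messages are sent in the mediator game and the mediator is a circuit with $c$ gates.
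\item[R2.] Geffner and Halpern \cite{GH23} show that the condition $n>4k+4t$ cannot be weakened in general.
\end{itemize}
Given R2, the part of R1 that remains open to improvement is its cost. The simulation behind R1 is worked out in \cite{GH19}. It uses a number of messages polynomial in $n$ and $N$ and linear in $c$, provided that the mediator is \emph{responsive}, that is, ignores later turns in which it receives nothing. It is conjectured there that, with a finite message space, the expected number of messages is unbounded for general mediators.

We determine the number of messages up to a constant factor. Let $f=k+t\ge1$ and $n>4f$. We show that every \emph{finite} mediated profile has an implementation with the equilibrium guarantees of R1 that uses $O(nf^2)$ messages in expectation. There is no dependence on $N$ or $c$, and for fixed $k$ and $t$ the bound is linear in $n$. It is at most $O(nNc)$ as soon as $N,c\ge f$. We also give a finite profile for which every implementation with these guarantees needs more than $nf^2/32$ messages. Both results hold whether a player who never moves is assigned a default move or can leave a will.

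Two restrictions should be kept in mind. First, finiteness requires, besides bounded communication and rational probabilities for the mediator, that nobody's behavior depend on the length of arbitrarily long silences. For the mediator this is weaker than responsiveness. For the players it is an assumption that R1 does not state, although the canonical strategies of ADGH satisfy it. Second, we count messages and not bits. Our messages have length exponential or worse in $N$, and we do not bound local computation. Our third theorem shows that some growth in length is unavoidable: if messages come from a fixed finite set, no bound on their expected number holds for all finite mediators. Its proof also confirms the conjecture of \cite{GH19}, in the model of Section~\ref{sec:def}.

The protocol simulates a whole run of the mediator game at once, an idea that ADGH use to construct minimally informative mediators. A committee of $4f+1$ players shares one random field element $z$, in a form that lets it reveal any function of $z$ with one round of messages. Each player publishes its strategy, masked by a pad derived from $z$. Its history in the simulated run is then a publicly known function of $z$. This is in the spirit of constant-round protocols with long messages \cite{BB,IK} and of one-time truth tables \cite{IKMOP}, and we open products as in \cite{BH}. Asynchrony adds two difficulties. Up to $f$ players may arrive late, one at a time, and each arrival may change what everybody should do. Moreover, the committee can afford only $O(f^3)$ messages in total for the resulting $f+1$ agreements. The perfectly secure protocol of \cite{AAPS} communicates $O(f^4\log f)$ bits for one agreement, and the cheaper coin of \cite{MW} needs a committee of size $(4+\epsilon)f$. We therefore give amortized versions of the standard tools.

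Our lower bound combines the isolation argument of Dolev and Reischuk \cite{DR} with a privacy argument that makes the players pay for it $\Omega(f)$ times. For secure function evaluation, $\Omega(nf)$ messages are known to be necessary \cite{DNOR}, and private choices of what to learn are used for lower bounds on bits in \cite{DLS}. The third theorem adapts the algebraic method of Kopp and Wiltshire-Gordon \cite{KW}. The closest earlier result is \cite{GHcoin}, which shows that the \emph{worst-case} number of messages needed to toss a biased common coin is unbounded. We obtain a bound on the expectation by making the coin secret.

\section{Definitions}\label{sec:def}

{\bf Games and runs:}
The \emph{underlying game} $\Gamma$ has players $[n]=\{1,\dots,n\}$, finite type sets $X_i$, finite action sets $A_i$, a prior on $X=\prod_iX_i$, and utilities $u_i:X\times A\to\mathbb R$, where $A=\prod_i A_i$. In the \emph{mediator game} the participants are the players and a mediator. In the \emph{cheap-talk game} there is no mediator. Channels are private and authenticated, messages are finite strings, and each participant has a private random tape.

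A run is a sequence of \emph{turns}. For each turn, a \emph{scheduler} chooses a participant and a list of messages in transit to it. The participant receives these messages and sends finitely many new ones. A player may also make its one move in $\Gamma$. Participants can count their own turns. The scheduler may randomize, and it sees the \emph{pattern} of the run: the sequence of turns, and who sent and received which message in each. It does not see contents, types, tapes, or moves. It must be \emph{fair}: with probability 1, everybody has infinitely many turns and every message is delivered.

A player may never move. With the \emph{default-move approach}, it is then assigned an action that depends only on its type and is the same in both games. With the \emph{AH approach} \cite{AH}, its strategy includes a \emph{will}, which selects an action as a function of its infinite local history.

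{\bf Adversaries and outcomes:}
ADGH \cite[Section 6.1]{ADGH} explain that deviating players and the scheduler can signal to each other, and so can be viewed as one entity. We make this part of the model: deviating players can communicate freely with the scheduler, starting before the first turn. For $B\subseteq[n]$, a \emph{$B$-adversary} controls the players in $B$ and the schedule, subject to fairness. It sees $x_B$, the pattern, and the messages received by $B$. Players outside $B$ are \emph{honest}. An $\emptyset$-adversary is a scheduler.

A profile and an adversary induce an \emph{outcome}, a map from $X$ to distributions on $A$. Let $\Out_B(\vec\sigma)$ be the set of outcomes of $\vec\sigma$ under all $B$-adversaries. As in ADGH, a cheap-talk profile $\vec\sigma_{\CT}$ \emph{implements} a profile $\vec\sigma+\sigma_d$ of the players and the mediator if $\Out_\emptyset(\vec\sigma_{\CT})=\Out_\emptyset(\vec\sigma+\sigma_d)$.

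{\bf Finite profiles:}
A turn is \emph{empty} if nothing is delivered in it. Given $N\ge1$, a turn is \emph{idle} if it and the same participant's preceding $N$ turns are all empty. The profile $\vec\sigma+\sigma_d$ is \emph{finite} if the following hold for some $N$.
\begin{itemize}
\item[F1.] Messages come from a finite set, and at most $N$ are sent in each run in which everybody follows the profile, for all $x\in X$.
\item[F2.] Every participant ignores idle turns. It does nothing in them, and its later behavior, including its will, is as if they had not occurred.
\item[F3.] The mediator's tape is uniformly distributed on a finite set $\Omega$.
\end{itemize}
The players may randomize with arbitrary real probabilities. We do not assume that the mediator makes progress when some players are silent.

\section{Solution concepts}

For a scheduler $e$, let $u_i(\vec\sigma,e\mid x_S)$ be the expected utility of $i$ given that the players in $S$ have types $x_S$. We condition only on events of positive probability.

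\begin{definition}[\cite{ADGH06,ADGH}]
A profile $\vec\sigma$ is \emph{$(k,t)$-robust} (resp., \emph{strongly $(k,t)$-robust}) if the following hold for all schedulers $e$, all $T$ with $|T|\le t$, and all strategies $\vec\tau_T$.
\begin{itemize}
\item For all $i\notin T$ and $x_T$, we have $u_i((\vec\sigma_{-T},\vec\tau_T),e\mid x_T)\ge u_i(\vec\sigma,e\mid x_T)$.
\item For all $K$ disjoint from $T$ with $1\le|K|\le k$, all $\vec\tau_K$, and all $x_K$, we have
\[u_i((\vec\sigma_{-(K\cup T)},\vec\tau_K,\vec\tau_T),e\mid x_K)\le u_i((\vec\sigma_{-T},\vec\tau_T),e\mid x_K)\]
for some (resp., all) $i\in K$.
\end{itemize}
\end{definition}

It is convenient to have a name for the guarantee in Theorem 4.1 of ADGH.

\begin{definition}
The profile $\vec\sigma_{\CT}$ is a \emph{universal implementation} of $\vec\sigma+\sigma_d$ (for $k$ and $t$) if it implements $\vec\sigma+\sigma_d$ and, for every choice of utilities for which $\vec\sigma+\sigma_d$ is (strongly) $(k,t)$-robust, $\vec\sigma_{\CT}$ is (strongly) $(k,t)$-robust.
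\end{definition}

\section{Statements of the main theorems}

From now on, $f=k+t\ge1$ and $n>4f$. All three theorems hold with both the default-move approach and the AH approach. Implicit constants are absolute.

\begin{theorem}\label{thm:upper}
Every finite profile $\vec\sigma+\sigma_d$ has a universal implementation in which the honest players send $O(nf^2)$ messages in expectation, for every type profile and every $B$-adversary with $|B|\le f$.
\end{theorem}

The bound cannot be improved, even if we count only runs in which nobody deviates.

\begin{theorem}\label{thm:lower}
There are a game and a finite profile such that every universal implementation sends more than $nf^2/32$ messages in expectation, for some type profile and some scheduler.
\end{theorem}

Nor can a bound independent of the mediator be achieved with messages of bounded length.

\begin{theorem}\label{thm:long}
There are a game, strategies $\vec\sigma$, and mediators $d_1,d_2,\dots$ and $d_*$ with the following properties. All the profiles use at most $2n$ messages from one finite set, and each $\vec\sigma+d_j$ is finite. For every finite set $\Sigma$ and every $M$:
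\begin{itemize}
\item[(a)] only finitely many of the profiles $\vec\sigma+d_j$ have a universal implementation that uses messages from $\Sigma$ and sends at most $M$ of them in expectation under every scheduler;
\item[(b)] $\vec\sigma+d_*$ has no such implementation.
\end{itemize}
\end{theorem}

The mediator $d_*$ counts its empty turns, so it is not responsive.

\section{Sharing and agreement with few messages}\label{sec:tools}

Let $m=4f+1$, and call players $1,\dots,m$ the \emph{servers}. Fix an adversary that controls a set $B$ with $|B|\le f$, and let $Z=B\cap[m]$. We count only messages sent by honest players. In each turn, a server records all delivered messages before acting on any. It ignores malformed and duplicate messages, and stores those of subprotocols that it has not yet joined. It keeps following the rules of a subprotocol after obtaining its output. In this section, ``send to all'' means to all servers.

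We use two published protocols. Both are deterministic and error-free, require only $m>3f$, and send $O(f^2)$ messages.
\begin{itemize}
\item \emph{Reliable broadcast} \cite{Bracha}. A player sends a value to the servers, which exchange echoes and then ready messages. Each server delivers at most one value. If an honest server delivers $v$, all honest servers eventually do. If the sender is honest, they all deliver its value.
\item \emph{Multivalued agreement from one binary Byzantine agreement} \cite{MR}. If all honest servers make proposals, they all decide the same value. It is either $\bot$ or the proposal of an honest server, and it is $v$ if they all propose $v$.
\end{itemize}

\subsection{Sharing and opening}

Let $q>m$ be prime. The following is a variant of the sharing protocol of \cite{BCG} in which only the dealer collects the results of the pairwise checks.

\begin{lemma}\label{lem:share}
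There is a protocol with $O(f^2)$ messages in which a dealer shares a vector, of any prescribed length, of polynomials of degree at most $f$ over $\F_q$. If all honest servers join it, then:
\begin{itemize}
\item[(a)] If the dealer is honest, every honest server completes the protocol.
\item[(b)] When an honest server first completes it, the messages that the honest servers have received from the dealer determine a vector $Q$, and every honest server $j$ eventually completes it with share $Q(j)$.
\item[(c)] If the dealer is honest, the pattern and the adversary's view depend on the dealer's randomness only through the messages, called \emph{rows}, that it initially sends to $Z$. The rows determine $Q$ on $Z$. Given the rows, $Q$ is uniform among the vectors with these values on $Z$.
\end{itemize}
\end{lemma}

\begin{proof}
The dealer chooses a uniformly random vector $F(X,Y)$ of symmetric polynomials of degree at most $f$ in each variable. It sends server $i$ the row $\phi_i=F(i,\cdot)$. The protocol continues as follows.
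\begin{enumerate}
\item On receiving $\phi_i$, server $i$ sends $\phi_i(j)$ to each server $j$. It \emph{approves} $j$ if the value received from $j$ equals $\phi_i(j)$, and reports each approval to the dealer.
\item When the dealer finds a set $C$ of $3f+1$ servers, each of which has reported approving all of $C$, it reliably broadcasts $C$ (the first such set in a fixed order).
\item A server in $C$ that has delivered $C$ and approved all of $C$ sends \textsc{confirm} to all.
\item After $2f+1$ \textsc{confirm}s or $f+1$ \textsc{ready}s, a server sends \textsc{ready} to all.
\item After $2f+1$ \textsc{ready}s and the delivery of $C$, a server waits until $2f+1$ of the step-1 values that it received from members of $C$ lie on a (vector) polynomial of degree at most $f$. The constant term is its share.
\end{enumerate}
There are $O(f^2)$ messages in all.

Suppose that an honest server reaches step 5. Then $f+1$ honest servers have sent \textsc{ready}, so every honest server eventually reaches step 5. Also, some honest server received $2f+1$ \textsc{confirm}s, so some set $I\subseteq C$ of $f+1$ honest servers confirmed. Their rows satisfy $\phi_i(j)=\phi_j(i)$ for $i,j\in I$, so interpolation gives a unique symmetric $F$ with these rows. Each honest $j\in C$ was approved by all of $I$. Hence it has sent its step-1 values, and $\phi_j$ agrees with $F(j,\cdot)$ on $I$, and so everywhere. Since $C$ has at least $2f+1$ honest members, every wait in step 5 ends. Any $2f+1$ values from $C$ include $f+1$ honest ones, so server $j$ finds $F(\cdot,j)$. This proves (b), with $Q(X)=F(X,0)$.

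If the dealer is honest, the honest servers eventually all approve each other. So some $C$ is broadcast, and its honest members confirm. This proves (a).

For (c), honest servers always approve each other. Whether a value sent by $i\in Z$ is correct is determined by the row of $i$, and so are the values sent to $i$. The wait in step 5 ends exactly when $2f+1$ correct values have arrived from $C$. So only the rows of $Z$ matter. Let $V(X)=\prod_{i\in Z}(X-i)$. Given these rows, each coordinate of $F$ is a fixed polynomial plus $V(X)V(Y)G(X,Y)$, where $G$ is uniform among symmetric polynomials of degree at most $f-|Z|$ in each variable. Since $V(0)\neq0$ and $G(X,0)$ is uniform, (c) follows.
\end{proof}

Suppose that each honest server $j$ holds $Q(j)$, where $\deg Q\le2f$. To \emph{open} $Q$ to a player, the servers send it their values. The player waits until $3f+1$ of them lie on a polynomial of degree at most $2f$, and takes its constant term. At least $2f+1$ of those values are honest, so the polynomial is $Q$. The wait ends exactly when $3f+1$ correct values have arrived, which eventually happens.

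To reveal only $Q(0)$, the servers use $f$ fresh shared polynomials $M_1,\dots,M_f$ and open $Q+\sum_{l=1}^fX^lM_l$. We call this a \emph{masked opening}.

\begin{lemma}\label{lem:mask}
Let $M_1,\dots,M_f$ be independent, each uniform among the polynomials of degree at most $f$ with prescribed values on $Z$. Then $Q+\sum_lX^lM_l$ is uniform among the polynomials of degree at most $2f$ that have constant term $Q(0)$ and the resulting values on $Z$.
\end{lemma}

\begin{proof}
The random part is $XV(X)\sum_lX^{l-1}U_l$, where the $U_l$ are independent and uniform of degree at most $f-|Z|$. The map $(U_l)\mapsto\sum_lX^{l-1}U_l$ is linear and onto the polynomials of degree at most $2f-1-|Z|$.
\end{proof}

\subsection{Agreement}

The next proof uses the coin of Feldman and Micali \cite{FM} and Canetti and Rabin \cite{CR}, with one setup serving many tosses. Its votes follow \cite{MMR,ABY}.

\begin{lemma}\label{lem:agree}
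The servers can run up to $f+1$ multivalued agreements with $O(f^3)$ expected messages in total, provided that each is started eventually by all honest servers or by none. Each agreement that is started is decided with probability 1.
\end{lemma}

\begin{proof}
By \cite{MR}, it suffices to consider binary agreements.

\emph{Coins.} We describe a \emph{batch} of coins, indexed by $c$. A server joins the batch when it first \emph{releases} one of its coins. Fix a prime $q_0$ with $m<q_0\le2m$. Each server $d$ shares polynomials $Q_d^{j,c}$ over $\F_{q_0}$, for all $j\in[m]$ and all $c$, in one instance of Lemma~\ref{lem:share}. When server $j$ has completed the sharings of a set $D_j$ of $f+1$ dealers, it reliably broadcasts $D_j$. A server \emph{accepts} $j$ once it has delivered $D_j$ and completed those sharings. If all honest servers join, they accept every honest server, and a server accepted by one of them is eventually accepted by all.

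Each server sends to all the set of the first $3f+1$ servers that it accepts. Server $i$ waits until it has such sets from $3f+1$ senders and has accepted all their members. It then fixes $G_i$ to be the set of servers that it has accepted so far. From then on, it takes part in opening $\sum_{d\in D_j}Q_d^{j,c}$ to all, for every accepted $j$ and every $c$ that it has released. Let $v_{j,c}$ be the constant term. Server $i$ waits for the values $v_{j,c}$ with $j\in G_i$. Its bit for coin $c$ is 0 if one of them is 0, and 1 otherwise. If all honest servers release $c$, they all obtain a bit.

For these openings a server sends one message to all when it fixes $G_i$, and one for each later release or acceptance. So a batch costs $O(f^3)$ messages, plus $O(f^2)$ for each released coin.

When the first honest server fixes its set $G_i$, choose $2f+1$ of the sets that it received from honest senders. Let the \emph{core} consist of the servers that lie in at least $f+1$ of them. Each set omits $f$ servers, so at most $(2f+1)f/(f+1)<2f$ servers are outside the core. Thus the core has more than $m/2$ members. Every honest $G_{i'}$ contains the sets of all but $f$ senders, so it contains the core.

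Until an honest server first sends a share of $v_{j,c}$, the polynomials $Q_d^{j,c}$ of honest dealers affect the run only through the rows of $Z$. At that time $D_j$ is fixed and contains an honest dealer. By Lemma~\ref{lem:share}(c), $v_{j,c}$ is then uniform given the visible past. We may therefore generate the run by drawing all the $v_{j,c}$ in advance, independently and uniformly, and consulting each only when it is first opened. The core is fixed before any of them is consulted.

Call coin $c$ \emph{1-good} if no $v_{j,c}$ is 0, and \emph{0-good} if $v_{j,c}=0$ for some $j$ in the core. If $c$ is $b$-good, no honest server obtains $1-b$. Given the core, these events have probability at least
\[
(1-\tfrac1{m+1})^m>\tfrac15\qquad\text{and}\qquad1-(1-\tfrac1{2m})^{m/2}>\tfrac15 .
\]

\emph{Votes.} In a vote, each server starts with a bit and acts as follows. All messages are sent to all, and thresholds count distinct senders.
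\begin{enumerate}
\item Send \textsc{echo} of the starting bit, and of any bit echoed by $f+1$ servers. A bit is \emph{valid} once $2f+1$ servers have echoed it.
\item Send \textsc{aux} of the first valid bit.
\item Wait until $3f+1$ \textsc{aux} messages carry the same bit $b$, or both bits are valid. Send $\textsc{fin}(b)$ in the first case and $\textsc{fin}(\bot)$ otherwise.
\item Wait until $3f+1$ \textsc{fin} messages carry the same bit $b$, or until $3f+1$ \textsc{fin} messages have arrived and both bits are valid. In the first case output $(b,2)$. Otherwise output $(b,1)$ if $f+1$ of them carry a bit $b$, and $(\bot,0)$ if not.
\end{enumerate}
Two sets of $3f+1$ servers share an honest server, so honest \textsc{fin} messages never carry different bits. Suppose that all honest servers take part. Then the vote has four properties.
\begin{itemize}
\item[V1.] \emph{They all finish.} Some bit is the starting bit of $f+1$ of them, and so becomes valid everywhere. A bit valid at one honest server becomes valid at all of them. If both bits become valid, every wait ends. Otherwise all honest \textsc{aux} and \textsc{fin} messages carry the same bit, and again every wait ends.
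\item[V2.] \emph{If they all start with $b$, they all output $(b,2)$,} since $1-b$ never becomes valid.
\item[V3.] \emph{If one outputs $(b,2)$, each outputs $(b,1)$ or $(b,2)$.} Indeed, $2f+1$ honest servers sent $\textsc{fin}(b)$, and a server that finishes has missed at most $f$ of them.
\item[V4.] \emph{When the first one finishes, a bit $b$ is determined such that none will output $(1-b,2)$.} That server has $2f+1$ honest \textsc{fin} messages. If one carries a bit, let $b$ be that bit. Otherwise no honest server can output a 2, and we take $b=0$.
\end{itemize}

\emph{Binary agreement.} Each server keeps an estimate, initially its input. In each round it votes with its estimate, releases the coin of the round, and waits for its bit. Its estimate becomes $b$ if the vote gave $(b,2)$, and the coin's bit otherwise. It then votes again with the new estimate. On $(b,1)$ or $(b,2)$ it sets its estimate to $b$, and on $(b,2)$ it decides $b$. A server that first decides in round $r$ enters round $r+1$ but no later round.

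Let $r$ be the least round in which an honest server decides, say on $b$. All honest servers take part in the rounds up to $r+1$. By V3 and V2, they all decide $b$ by round $r+1$, and none enters round $r+3$. By V2, a common input is the decision.

In each round, the bit $b$ of V4 for the first vote is fixed before the coin is released. If the coin is $b$-good, all honest servers start the second vote with $b$ and decide. This has probability at least $1/5$, conditional on the same event having failed in all earlier rounds. So the number $R_s$ of rounds entered in the $s$th agreement satisfies $\E R_s\le7$.

Finally, let batch $a$ contain the coins of rounds $(a-1)(f+1)+1,\dots,a(f+1)$ of all the agreements. At most $1+\sum_sR_s/(f+1)$ batches are joined, which is at most 8 in expectation. The expected cost is $O(f^3)+O(f^2)\sum_s\E R_s=O(f^3)$.
\end{proof}

The proof is unaffected by other protocols that run concurrently and do not use the coins' unopened polynomials. We next use it to agree on the order of arrivals.

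\begin{lemma}\label{lem:order}
Let $L>f$. Suppose that each honest server holds a growing set of items, and that these sets all eventually equal one set $P$ with $L-f\le|P|\le L$. With $O(f^3)$ expected messages, the honest servers can all output, one set at a time, the same sequence
\[P_1\subseteq\dots\subseteq P_H=P,\qquad H\le f+1,\quad|P_1|\ge L-f.\]
If each honest server acquires all of $P$ in a single turn, then $P_1=P$.
\end{lemma}

\begin{proof}
For $s=0,\dots,f$ in order, a server waits until it holds at least $L-f+s$ items and proposes its current set in agreement $s$. After each decision other than $\bot$, it outputs the union of the sets decided so far.

Let $|P|=L-f+s^*$. All honest servers start agreements $0,\dots,s^*$, and none starts a later one. Every decided set is an honest proposal, so it is a subset of $P$ of size at least $L-f$. In agreement $s^*$ every honest server proposes $P$, so $P$ is decided. Under the last hypothesis, this happens already in agreement 0.
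\end{proof}

\section{Proofs of the main theorems}

\subsection{Robustness in terms of adversaries}

The following is a version of the observations in \cite[Section 6.1]{ADGH}. Let $U_i(\alpha\mid x_S)$ be the conditional expected utility of $i$ under the adversary $\alpha$.

\begin{lemma}\label{lem:adv}
A profile is $(k,t)$-robust (resp., strongly $(k,t)$-robust) iff the following hold for all disjoint $K$ and $T$ with $|K|\le k$ and $|T|\le t$.
\begin{itemize}
\item[(i)] If $T\ne\emptyset$, then $U_i(\alpha\mid x_T)\ge U_i(\alpha'\mid x_T)$ for every $T$-adversary $\alpha$, scheduler $\alpha'$, $x_T$, and $i\notin T$.
\item[(ii)] If $K\neq\emptyset$, then for every $(K\cup T)$-adversary $\alpha$, $T$-adversary $\alpha'$, and $x_K$, we have $U_i(\alpha\mid x_K)\le U_i(\alpha'\mid x_K)$ for some (resp., all) $i\in K$.
\end{itemize}
\end{lemma}

\begin{proof}
The conditions imply robustness, since deviating strategies together with a scheduler form an adversary. Conversely, let $\tau_j$ be the strategy that announces itself to the scheduler before the first turn, tells it all that $j$ sees, and obeys it. Let the scheduler act as $\alpha$ or as $\alpha'$ according to the set of players that announce themselves. The definition of robustness then gives (i) and (ii).
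\end{proof}

Conditions (i) and (ii) refer only to outcomes, so we have the following.

\begin{corollary}\label{cor:transfer}
If $\Out_B(\vec\sigma_{\CT})\subseteq\Out_B(\vec\sigma+\sigma_d)$ whenever $|B|\le f$, with equality for $B=\emptyset$, then $\vec\sigma_{\CT}$ is a universal implementation of $\vec\sigma+\sigma_d$.
\end{corollary}

\subsection{Proof of Theorem~\ref{thm:upper}}

{\bf Virtual runs:}
By F1, a run in which everybody follows $\vec\sigma+\sigma_d$ has a bounded number of non-idle turns. Deleting idle turns leaves finitely many possible \emph{reduced} patterns and local histories. By F2, once the type and tape of player $i$ are fixed, $\sigma_i$ is a deterministic rule on reduced local histories, specifying messages, move, and will. Call this rule a \emph{plan}. Let $\Pi_i$ be the finite set of plans that arise in this way, and identify it with a cyclic group.

A \emph{policy} specifies a next non-idle turn for each reduced pattern after which one is possible. There are finitely many policies. A policy is a fair scheduler if we continue with idle turns when it stops.

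Conversely, fix the tape of a fair scheduler. Its full pattern is then determined by the reduced pattern, since nothing happens in idle turns. Only finitely many combinations of types, plans, and $\omega\in\Omega$ have positive probability, and for almost every tape the scheduler is fair on all of them. So it acts as a policy. Hence every outcome in $\Out_\emptyset(\vec\sigma+\sigma_d)$ is a mixture of outcomes of policies, with weights that do not depend on $x$.

Given sets of players $P_1\subseteq P_2\subseteq\cdots$, plans for their members, $\omega\in\Omega$, and a policy $\eta$, we define a \emph{virtual run} of the mediator game in phases. In phase $h$, the mediator and the players in $P_h$ are active. We repeatedly take the first active participant for which a non-idle turn is possible, and give it a turn in which it receives all messages in transit to it. The phase ends when there is no such participant. The one exception is that if $P_1=[n]$, phase 1 is scheduled by $\eta$. Each phase is finite, and the first $h$ phases involve only the plans of $P_h$.

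{\bf The protocol:}
Let $\Lambda=\Omega\times\Pi_1\times\dots\times\Pi_n$. Choose a prime $q>\max(m,|\Lambda|)$ that is large enough for every reduced local history to be encoded in $\F_q$. Choose $W\subseteq\F_q$ with $|W|\ge q/2$ and $|W|$ divisible by $|\Lambda|$. Fix a map
\[z\mapsto(\omega(z),\kappa_1(z),\dots,\kappa_n(z))\]
from $\F_q$ to $\Lambda$ that takes every value equally often on $W$. All openings below are masked.

\begin{enumerate}
\item \emph{Setup.} Each server shares a vector of random polynomials. The servers apply Lemma~\ref{lem:order} with $L=m$, the items being the dealers whose sharings they have completed. Let $D$ be the first set output. Summing over the dealers in $D$ gives shared polynomials $S,R_1,\dots,R_{q-1}$, together with $f$ masks for each of the $q+n+n(f+1)$ openings that may follow.

Put $R_0=1$, $z=S(0)$, and $r_j=R_j(0)$. The servers open $SR_{j-1}-R_j$ to all servers for $j=1,\dots,q-1$, using one message per pair. They learn
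\[c_j=zr_{j-1}-r_j .\]
Define $\pi_0=1$ and $\pi_j(Y)=Y\pi_{j-1}(Y)-c_j$. Then $r_j=\pi_j(z)$. Since $\pi_j$ is monic of degree $j$, every function $g:\F_q\to\F_q$ can be written as $\sum_j\nu_j\pi_j$, with coefficients that each server can compute from $g$ and the $c_j$. The polynomial $\sum_j\nu_jR_j$ has constant term $g(z)$. So the servers can open $g(z)$ for any function $g$ that they agree on.

They open to all servers the bit that says whether $z\in W$. If it is 0, they make a fresh \emph{attempt} at this step. Otherwise they continue.

\item \emph{Pads.} The servers open $\kappa_i(z)$ to player $i$, for each $i$. A server sends these $n$ messages in one turn.

\item \emph{Plans.} Player $i$ computes its plan $p_i$ from its type and a private tape for $\sigma_i$. It reliably broadcasts $y_i=p_i+\kappa_i(z)$. Player 1 includes a policy $\eta$ in its broadcast. The index of $\eta$ is the number of turns that player 1 had before its first nonempty turn, modulo the number of policies. Servers take part in these broadcasts from the start of the run.

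\item \emph{Histories.} The servers apply Lemma~\ref{lem:order} with $L=n$, the items being the well-formed broadcasts delivered, labeled by sender. We also write $P_h$ for the set of senders in the $h$th output. For $i\in P_h$, let $g_{h,i}(z')$ be the reduced history of $i$ at the end of phase $h$ of the virtual run with sets $P_1,\dots,P_h$, plans $y_j-\kappa_j(z')$, and mediator tape $\omega(z')$. If $P_1=[n]$, this run uses the policy broadcast by player 1. The function $g_{h,i}$ is the same at all honest servers. They open $g_{h,i}(z)$ to $i$.

\item \emph{Moves.} If $p_i$ makes a move in a history that player $i$ receives, then $i$ makes that move. With the AH approach, its will is what $p_i$ prescribes for the received history with the largest $h$.
\end{enumerate}

The hypotheses of Lemma~\ref{lem:order} hold in step 1 by Lemma~\ref{lem:share}, and in step 4 by the properties of reliable broadcast. We check below that each attempt succeeds with probability $|W|/q\ge1/2$. Thus, with probability 1, every honest player belongs to $P_H$ and receives its final history. Its action is its action in the virtual run, in which it uses its true plan $p_i$.

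Each attempt costs $O(f^3)$ messages in expectation. Step 2 costs $nm$ messages, step 3 costs $O(nf^2)$, and step 4 costs $O(f^3)+(f+1)nm$. The expected total is $O(nf^2)$. It remains to verify the hypotheses of Corollary~\ref{cor:transfer}.

{\bf What the adversary learns:}
Fix a $B$-adversary $\alpha$ with $|B|\le f$. Call the following values the \emph{disclosures}:
\begin{itemize}
\item the $c_j$ and the success bit of each attempt;
\item $\kappa_i(z)$ for $i\in B$, and $y_i$ for $i\notin B$;
\item $g_{h,i}(z)$ for $i\in B\cap P_h$, supplied when an honest server first outputs $P_h$.
\end{itemize}
We claim that the view of $\alpha$ and the sets $P_h$ can be generated, turn by turn, from $x_B$, the disclosures, and independent randomness.

The generating procedure runs $\alpha$ and the code of the honest players. However, for each vector dealt by an honest server in step 1, it generates only the rows of $Z$. By Lemma~\ref{lem:share}(c), this suffices to run those sharings. It runs in full the sharings dealt by $B$, the broadcasts, and the agreements, including their coins. It therefore knows the values on $Z$ of $S$, the $R_j$, and the masks, and hence of every opened polynomial. So it can tell which values sent by $Z$ in an opening are correct, and thus when each honest recipient finishes. When a polynomial is opened to the servers or to a member of $B$, the procedure draws it uniformly, subject to its values on $Z$ and the disclosed constant term. It needs no other opened value, because those affect only the $y_i$ and the moves of honest players.

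To see that the distribution is correct, consider the time at which $D$ is fixed in some attempt. None of that attempt's masked openings has begun, so the honest dealers' vectors have affected the run only through the rows of $Z$. The set $D$ contains an honest dealer. Hence, given the rows and the past, $S$, the $R_j$, and the masks are independent, and each is uniform subject to its values on $Z$. From then on, the honest dealers' vectors affect the run only through the rows and these sums. Each opening uses its own masks, so Lemma~\ref{lem:mask} shows that the procedure draws each opened polynomial with the right conditional distribution. This proves the claim.

The same argument shows that $z,r_1,\dots,r_{q-1}$ are independent and uniform. For each $z$, the map $(r_j)\mapsto(c_j)$ is a bijection. So the $c_j$ are uniform and independent of $z$, and the attempt succeeds with probability $|W|/q$. In the successful attempt, $(\omega(z),\kappa_1(z),\dots,\kappa_n(z))$ is uniform on $\Lambda$. It follows that the disclosures of the first two kinds have a fixed distribution. They are independent of $\omega(z)$ and of the honest players' plans, whatever $x$ is.

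{\bf Every cheap-talk outcome is a mediated outcome:}
We construct a $B$-adversary $\alpha'$ for the mediator game. It runs the generating procedure internally, and samples the disclosures of the first two kinds itself. When $P_h$ is first output, $\alpha'$ schedules phase $h$ of the virtual run in the actual mediator game. It has each $i\in B\cap P_h$ send messages according to the plan $y_i-\kappa_i$. Scheduling a phase requires only the pattern. At the end of the phase, $\alpha'$ knows the reduced histories of the players in $B\cap P_h$, and supplies them as the disclosures of the third kind. The moves and wills of $B$ are those chosen by the internal copy of $\alpha$.

Between internal turns, $\alpha'$ gives an idle turn to each honest participant that is already active. It also gives turns to the members of $B$ and delivers their messages, which they store until the virtual run calls for them. With probability 1 all honest players become active, and after the last phase no message to an honest participant is in transit. So $\alpha'$ is fair.

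Couple the two games so that they have the same honest plans, the same disclosures of the first two kinds, the same randomness in the generating procedure, and mediator tape equal to $\omega(z)$. The independence shown above makes this possible. By induction on the internal turns, the two games have the same view for $\alpha$, the same sets $P_h$, and the same virtual run. So all players take the same actions. Hence $\Out_B(\vec\sigma_{\CT})\subseteq\Out_B(\vec\sigma+\sigma_d)$.

{\bf Every mediated outcome is a cheap-talk outcome:}
Let $B=\emptyset$ and fix a policy $\eta$. The scheduler first gives player 1 a positive number of empty turns that encodes $\eta$. It then proceeds in rounds. In each round every player has one turn, and receives all undelivered messages that were sent to it before that round.

Each server sends its step-2 messages in one turn, so all players obtain their pads in the same round. They start their broadcasts in that round, and three rounds later each server delivers all $n$ broadcasts in one turn. By Lemma~\ref{lem:order}, $P_1=[n]$, so the outcome is that of $\eta$. Choosing $\eta$ at random gives every mixture of policies, and hence all of $\Out_\emptyset(\vec\sigma+\sigma_d)$. Corollary~\ref{cor:transfer} completes the proof. \qed

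\subsection{Consequences of universality}

Both lower bounds use games in which each action includes a \emph{bet} $\gamma$, with return $\ret(\gamma,x,a)$. There is a null bet $\circ$, whose return is always 0.

\begin{lemma}\label{lem:tests}
Let the prior have full support, and let $\vec\sigma_{\CT}$ be a universal implementation of $\vec\sigma+\sigma_d$.
\begin{itemize}
\item[(a)] If $E\subseteq X\times A$ has probability 0 in the mediator game under all $B$-adversaries with $|B|\le f$, then the same holds in the cheap-talk game.
\item[(b)] Suppose that in the mediator game, under every $B$-adversary with $|B|\le f$, honest players bet $\circ$ and $\E[\ret(\gamma_j,x,a)\mid x_B]\le0$ for all $j\in B$. In the cheap-talk game, fix a scheduler and a set $B$ with $1\le|B|\le f$. Let the members of $B$ send messages as $\vec\sigma_{\CT}$ prescribes, but make other moves, all with the same bet $\gamma$, which may depend on the adversary's view. Then $\E\,\ret(\gamma,x,a)\le0$.
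\end{itemize}
\end{lemma}

\begin{proof}
If $k\ge1$, let $u_i=\mathbf1_E$ for (a) and $u_i=\ret(\gamma_i,x,a)$ for (b). If $k=0$, let $u_i=-\mathbf1_E$ for (a) and $u_i=-\sum_j\ret(\gamma_j,x,a)$ for (b). By Lemma~\ref{lem:adv}, $\vec\sigma+\sigma_d$ is strongly $(k,t)$-robust in each case. So $\vec\sigma_{\CT}$ is robust. Since it is an implementation, all utilities are 0 when everybody follows it. This also gives (a) for $B=\emptyset$.

Let $B\neq\emptyset$. If $k\ge1$, write $B=K\cup T$ with $1\le|K|\le k$ and $|T|\le t$. Apply Lemma~\ref{lem:adv}(ii), taking for $\alpha'$ an adversary under which $T$ follows $\vec\sigma_{\CT}$. All members of $K$ have the same utility under $\alpha$, so its expectation is at most 0, as required. If $k=0$, apply Lemma~\ref{lem:adv}(i) with $T=B$. For (b), note that the honest players act as in a run without deviations, and so bet $\circ$.
\end{proof}

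\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\ell=\lceil f/2\rceil$. The type of player $i$ is a pair $(b_i,\rho_i)\in\{0,1\}\times[\ell]$, and the prior is uniform. An action consists of a value $v_i\in\{0,1,\bot\}$ and a bet in $[\ell]^n\cup\{\circ\}$. A bet $\gamma\neq\circ$ returns $\mathbf1[\gamma=\vec\rho\,]-\ell^{-(n-f)}$.

Each player $j\le\ell$ sends $b_j$ to the mediator in its first turn. When the mediator first receives a bit $b$ from $j\le \ell$, it sends $(j,b)$ to all players. Player $i$ plays $(b,\circ)$ when it receives $(\rho_i,b)$. Its default move, or its will, is $(0,\circ)$. This profile is finite. Let $\vec\sigma_{\CT}$ be a universal implementation.

{\bf Agreement:}
Call $(x,a)$ \emph{good} if there are a set $J$ of at least $n-f$ players and $w\in\{0,1\}^\ell$ such that $v_i=w_{\rho_i}$ for all $i\in J$, and $w_j=b_j$ for all $j\in J\cap[\ell]$. In the mediator game, the result is good whenever at most $f$ players deviate: take $J$ to be the honest players. By Lemma~\ref{lem:tests}(a), the same holds almost surely under $\vec\sigma_{\CT}$. We deduce the following.
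\begin{quote}
$(*)$ If $\rho_i=r$ for all $i$ and at most $f$ players deviate, then almost surely all honest players play the same bit, and this bit is $b_r$ if $r$ is honest.
\end{quote}
Indeed, a violation is witnessed by at most two honest players. Suppose that it has positive probability for a fixed choice of witnesses. Enlarge $B$ to size $f$, avoiding the witnesses. Let the new members send messages honestly, and let all of $B$ play $\bot$. Then $J$ can only be the complement of $B$, so with positive probability the result is not good.

{\bf Privacy:}
In the mediator game, the view of a $B$-adversary is independent of $\vec\rho_{-B}$. So the hypothesis of Lemma~\ref{lem:tests}(b) holds. Fix a scheduler for the cheap-talk game, a finite pattern $\pi$, a set $B$ of size $f$, and $y\in[\ell]^n$. Let $B$ bet $y$ if the run begins with $\pi$ and $\vec\rho_B=y_B$, and bet $\circ$ otherwise. The lemma gives
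\[\Pr(\pi,\ \vec\rho=y)\le\ell^{-(n-f)}\Pr(\pi,\ \vec\rho_B=y_B).\]
The two sides have the same sum over $y_{-B}$, so equality holds. Thus $\Pr(\pi\mid\vec\rho\,)$ does not depend on $\vec\rho_{-B}$. Every player lies outside some such $B$. Hence, in runs without deviations, the pattern is independent of $\vec\rho$.

{\bf The schedule:}
Suppose that at most $M$ messages are sent in expectation, for every type profile and scheduler. We define schedules $e_0,\dots,e_\ell$, which proceed in rounds. In a round, each \emph{active} player has one turn, and receives in a fixed order all undelivered messages sent to it in earlier rounds. In $e_0$, the active players are those outside $[\ell]$. The schedule $e_r$ agrees with $e_{r-1}$ for $\tau_r$ rounds, and after that player $r$ is also active. Thus $e_\ell$ is fair. To the active players, $e_r$ looks like a fair run in which players $r+1,\dots,\ell$ deviate by staying silent.

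Every initial part of $e_r$ extends to a fair schedule, so almost surely finitely many messages are sent under $e_r$. We can therefore choose $\tau_1<\dots<\tau_{\ell+1}$ in turn, so that under $e_{r-1}$, for every type profile, with probability at least $0.9$ no message is sent or delivered after round $\tau_r$.

{\bf The cost of one arrival:}
Fix $r\in[\ell]$ and condition on $\rho_i=r$ for all $i$. Run $e_{r-1}$ and $e_r$ with the same types and tapes. By $(*)$, the active players of $e_{r-1}$ play a common bit $v$. Let $E$ be the event that $v\neq b_r$ and that, under $e_{r-1}$, no message is sent or delivered after round $\tau_r$. The run of $e_{r-1}$ is independent of $b_r$, so $\Pr(E)\ge0.45$.

For $i>\ell$, let $S_i$ be the set of other players that send a message to $i$, or are sent one by $i$, after round $\tau_r$ under $e_r$. We claim that $|S_i|>f-\ell$ almost surely on $E$.

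Suppose not. There are only countably many possibilities for $S_i$ together with the finite list of messages that $i$ receives from $S_i$ after round $\tau_r$ and their rounds. So one possibility with $|S_i|\le f-\ell$ occurs together with $E$ with positive probability. Let an adversary control $B=S_i\cup\{r,\dots,\ell\}$, a set of size at most $f$. It imitates $e_{r-1}$ for $\tau_r$ rounds. After that, it keeps the same rounds for the honest players, sends $i$ the fixed list of messages at the fixed rounds, and sends nothing else.

On the event just chosen, induction on the rounds shows two things. Player $i$ has the same history as under $e_r$, and so after round $\tau_r$ it sends messages only to $B$ and itself. Every other honest player has the same history as under $e_{r-1}$. So $i$ plays $b_r$, by $(*)$ applied to $e_r$, while the other honest players play $v\ne b_r$. This contradicts $(*)$ and proves the claim.

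Each message has two endpoints. So on $E$, at least $(n-\ell)(f-\ell+1)/2$ messages are sent after round $\tau_r$ under $e_r$. With probability at least $0.45-0.1$, $E$ holds and they are all sent by round $\tau_{r+1}$. Up to that round, $e_\ell$ agrees with $e_r$. Hence, under $e_\ell$, the expected number of messages sent in rounds $\tau_r+1,\dots,\tau_{r+1}$ is at least $0.35(n-\ell)(f-\ell+1)/2$.

We derived this bound conditional on $\rho_i=r$ for all $i$. The pattern is independent of $\vec\rho$, so it holds unconditionally. We may therefore sum over $r$, which gives
\[M\ \ge\ 0.35\,\ell(f-\ell+1)\,\frac{n-\ell}2\ \ge\ 0.35\cdot\frac{f^2}4\cdot\frac{3n}8\ >\ \frac{nf^2}{32}.\qquad\qed\]

\subsection{Proof of Theorem~\ref{thm:long}}

Each player has a single type. Fix a prime $q>n$. An action consists of a \emph{share} in $\F_q$ and a bet in $\{\circ,\bullet\}$. Since $n>3f$, at most one polynomial of degree at most $f$ agrees with $n-f$ of the shares in an action profile $a$. Let $s(a)$ be its constant term if the polynomial exists and this term is 0, 1, or 2. Otherwise let $s(a)=0$.

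Each player sends the mediator a start message, and plays the share that it receives, with bet $\circ$. On its first incoming message, $d_j$ draws $s$ from the binomial distribution with two trials and success probability $2^{-j}$. It chooses a uniform polynomial of degree at most $f$ with constant term $s$, sends each player $i$ the value at $i$, and stops. The mediator $d_*$ acts as $d_j$ if its first message arrives in its $j$th turn.

Consider a universal implementation for $d_j$ or $d_*$, and let $\lambda=2^{-j}$. In either case, some cheap-talk scheduler $e$ produces the outcome of $d_j$. Suppose that the messages lie in $\Sigma$ and that at most $M$ are sent in expectation under $e$. We show that $\lambda$ belongs to a finite set that depends only on the game, $\Sigma$, and $M$. This proves both parts.

{\bf No player learns the mean of $s$:}
For real $\theta$, let $\psi_\theta(s)=\theta^2-\theta s+s(s-1)/2$, and let the bet $\bullet$ return $-\psi_\theta(s(a))$. If $s$ is binomial with parameter $\lambda'$, then $\E\psi_\theta(s)=(\theta-\lambda')^2$. In the mediator game, $f$ players cannot change $s(a)$, and their view is independent of $s$ given the parameter. So Lemma~\ref{lem:tests}(b) applies for every $\theta$.

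Consider runs under $e$ without deviations, and write $s=s(a)$. Let $\mathcal F_i$ be the $\sigma$-field generated by the tapes of $i$ and the scheduler, the pattern, and the messages received by $i$. If $V\in\mathcal F_i$ is determined by some fixed time, then $i$ can wait until that time and bet $\bullet$ exactly on $V$. Its share does not affect $s(a)$. Thus $\E[\mathbf1_V\psi_\theta(s)]\ge0$. These events form an algebra that generates $\mathcal F_i$, so the inequality holds for all $V\in\mathcal F_i$. Applying it also to the complement of $V$ gives
\[0\le\E[\mathbf1_V\psi_\theta(s)]\le(\theta-\lambda)^2\qquad\text{for all }\theta .\]
The derivative of the middle term therefore vanishes at $\theta=\lambda$. That is,
\begin{equation}\label{eq:mean}
\E[\mathbf1_V(s-2\lambda)]=0\qquad\text{for all }V\in\mathcal F_i .
\end{equation}

{\bf Critical values:}
Let the \emph{record} of $i$ consist of its action and the contents of the messages that it sends and receives. It is $\mathcal F_i$-measurable. Consider the countably many events that specify finitely many messages, with their senders, recipients, and turns, as the only ones sent, and that also specify the record of one player. For almost every tape of the scheduler, (\ref{eq:mean}) holds for all these events conditional on the tape. Fix such a tape for which the expected number of messages is at most $M$. The scheduler is now deterministic, so there are only countably many patterns with at most $M$ messages. One of them, $\pi$, has positive probability.

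For a record $h$, let $w_{i,h}$ be the probability that the tape of $i$ makes it send exactly the messages, and take the action, specified by $\pi$ and $h$, when it is given the turns of $\pi$ and the incoming contents in $h$. Let $H_i$ be the set of records with $w_{i,h}>0$. Call a tuple $\vec h\in\prod_iH_i$ \emph{consistent} if each message has the same content in the records of its sender and its recipient. The tapes are independent, so the probability of $\pi$ together with a consistent tuple $\vec h$ is $\prod_iw_{i,h_i}$. Regard the $w_{i,h}$ with $h\in H_i$ as variables, and define
\[G(w)=\sum_{\vec h\text{ consistent}}\ \prod_iw_{i,h_i},\qquad F(w)=\sum_{\vec h\text{ consistent}}s(\vec h)\prod_iw_{i,h_i},\]
where $s(\vec h)$ is computed from the actions in $\vec h$.

At the actual probabilities, (\ref{eq:mean}) says that $w_{i,h}\,\partial(F-2\lambda G)/\partial w_{i,h}=0$ for all $i$ and $h\in H_i$. Summing over $h\in H_1$ gives $F=2\lambda G$. So the gradient of $F/G$ vanishes there, and $2\lambda$ is a critical value of $F/G$ on the open positive orthant. By the semialgebraic form of Sard's theorem \cite{BCR}, a rational function has only finitely many critical values on an open orthant on which it is defined. Finally, $F$ and $G$ are determined by the senders and recipients of at most $M$ messages and by the sets $H_i$. There are finitely many possibilities for these, and hence for $\lambda$. \qed

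\medskip
An $f$-bisimulation in the sense of \cite{GH19} has the same outcome sets $\Out_B$, for $|B|\le f$, as the profile that it simulates. By Corollary~\ref{cor:transfer}, it is a universal implementation. The mediator $d_*$ sends one message to each player and stops. So Theorem~\ref{thm:long}(b) shows that, with a finite message space, the expected number of messages needed to simulate it has no bound over all schedulers, as conjectured in \cite{GH19}.

\end{document}
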